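# Topological Limits on the Stability of Deterministic Multitask Dictionaries in a Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Eigenfunction-based multitask learning expands the predictors of $T$ tasks in one dictionary of $d$ functions, computed from $n$ examples per task. Its stability analysis stops at order $1/\sqrt{nT}$ because it allows one example to change the dictionary by a constant. We study how far any deterministic algorithm can reduce this change while keeping the approximation error of the dictionary below $\varepsilon$ for all task marginals. Consider the Gaussian kernel on the unit ball of $\mathbb R^p$, with $\varepsilon\le1/8$ fixed and $nT$ large. For $C\varepsilon^{-3}\le d<p/(32\varepsilon)$, we prove that the optimal uniform stability is of order $1/\sqrt{n\min\{T,d\}}$, so tasks beyond the $d$th do not improve the rate. For $d\ge Cp/\varepsilon$, it drops to $O(1/(nT))$. The lower bound is topological, and a random seed removes it when $d\ge C\varepsilon^{-4}$. We also prove a dichotomy for every continuous kernel on a compact space and every fixed $d$. Except at one critical accuracy, the optimal stability of the span is either $O(1/(nT))$ or $\Omega(1/\sqrt n)$ regardless of $T$.

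***Index Terms*—** Algorithmic stability, eigenfunction-based learning, lower bounds, multitask learning, vector bundles.

## I. Introduction

Learning several tasks together should make their shared structure less sensitive to any single example. Algorithmic stability measures this sensitivity and turns it into generalization guarantees [2], [3]. With $T$ tasks and $n$ examples per task, a pooled average has sensitivity of order $1/(nT)$. It is natural to ask the same of a shared representation.

In the eigenfunction-based multitask learning (EMTL) method of Tian *et al.* [1], this representation is a dictionary $\Phi$ of empirical eigenfunctions in a reproducing kernel Hilbert space (RKHS). Task $t$ uses the predictor $(C_0+C_t)^\top\Phi$. Theorem 1 of [1] states a stability bound of order $1/(nT)+1/\sqrt{nT}$ for $C_0^\top\Phi$. The slow term enters in their inequality (22), where the change of $C_t^\top\Phi$, with $C_t$ held fixed, is bounded by a constant. If the dictionary changed by only $\alpha$, that term would become $\sqrt{\alpha/(nT)}$. Reaching $1/(nT)$ by this route therefore requires an accurate dictionary with $\alpha=O(1/(nT))$.

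In this paper, we ask when such a dictionary exists. We allow any deterministic algorithm, with no requirement of continuity, symmetry, or efficiency. For the Gaussian kernel on the unit ball of $\mathbb R^p$, fixed accuracy $\varepsilon\le1/8$, and $nT\ge C\varepsilon^{-2}$, Theorem 6 gives the following answer.

| Dictionary size | Optimal stability |
|---|---|
| $C\varepsilon^{-3}\le d<p/(32\varepsilon)$ | $\Theta\big(1/\sqrt{n\min\{T,d\}}\big)$ |
| $d\ge Cp/\varepsilon$ | $O(1/(nT))$ |

The implied constants depend only on $\varepsilon$. Without a stability constraint, $O(1/\varepsilon)$ functions suffice. Improving on the order $1/\sqrt{nT}$ thus costs a factor of the input dimension in dictionary size. Below that threshold, even attaining $1/\sqrt{nT}$ requires $d=\Omega(T)$.

The obstruction is that an eigenfunction has no preferred sign. We show that a sufficiently stable algorithm, averaged over its training set, yields a continuous choice of basis for its output. Such a choice is impossible when $d$ is small. The matching algorithm uses sampling fluctuations to choose the signs.

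Section II discusses earlier work, and Section III formulates the problem and the algorithm. Section IV proves upper and lower bounds for general kernels, a lower bound for algorithms that use labels, and the dichotomy. Section V treats the Gaussian kernel, and Section VI concludes.

## II. Related Work

Uniform stability was developed by Bousquet and Elisseeff [2], and argument stability by Liu *et al.* [3]. Tian *et al.* [1] applied the latter to a multitask extension of the empirical feature method of Guo and Zhou [4].

Several works prove limits on stability. Xu *et al.* [5] showed that it conflicts with sparsity. Woodruff and Zhou [6] bounded the total movement of near-optimal low-rank subspaces along a stream. Closest in aim is the work of Chakraborty *et al.* [7], who studied minimax estimation under stability constraints. Their general lower bound for worst-case stability couples two distributions and also applies to randomized estimators. No argument valid for randomized algorithms can prove our lower bound, as Proposition 1 shows.

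Topological obstructions are known in related settings. Ellis [8] studied unavoidable singularities of plane fitting when data points move continuously. Chase *et al.* [9] used Borsuk–Ulam arguments to limit replicability. In approximation theory, a continuous map $\mathbb R^p\to\mathbb R^d$ that sends every $2k$ distinct points to independent vectors requires $d\ge(p+1)k$ [10]. Such maps are studied through Stiefel–Whitney classes [11], [12], and our characteristic class calculation is of this standard kind. Attaching topological invariants to a discontinuous map by averaging is familiar from Brezis and Nirenberg [13]. Our contribution is to connect these ideas to the replacement of one example, at the sharp scale $1/\sqrt{n\min\{T,d\}}$.

Our constructions borrow from sample-and-aggregate [14], distributed principal component analysis [15], randomized range finding [16], and stabilization by bagging [17].

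## III. Stable Dictionary Learning Method

In this section, we define the accuracy of a dictionary and then present an algorithm built from empirical eigenfunctions.

### A. Problem Formulation

Let $\mathcal X$ be a compact metric space and $K$ a continuous Mercer kernel with $K(x,x)\le1$. Write $\mathcal H$ for its RKHS and $K_x=K(\cdot,x)$. For a probability measure $\rho$, set
$$L_\rho=\int K_x\otimes K_x\,d\rho(x).$$
Unmarked norms of operators are operator norms, and HS denotes the Hilbert–Schmidt norm. The letter $C$ denotes a sufficiently large absolute constant.

The training set $D=(x_{ti})_{t\le T,\,i\le n}$ consists of $N=nT$ independent examples with $x_{ti}\sim\rho_t$. Put $\bar\rho=T^{-1}\sum_t\rho_t$. As in [1], the dictionary is computed from the inputs. Labels are considered in Section IV-C.

A *rule of size $d$* is a deterministic measurable map from training sets to linear maps $\Phi_D:\mathbb R^d\to\mathcal H$. The columns of $\Phi_D$ form the dictionary, and $P_D$ is the orthogonal projector onto their span. The rule is *orthonormal* if $\Phi_D^*\Phi_D=I$ for all $D$.

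The approximation error of a projector $P$ is
$$\mathcal E(P,\rho)=\sup_{\|f\|\le1}\int(f-Pf)^2d\rho=\|L_\rho^{1/2}(I-P)\|^2=\sup_{\|g\|\le1,\ Pg=0}\langle g,L_\rho g\rangle.\tag{1}$$
For $\varepsilon\in(0,1]$, a rule is *$\varepsilon$-accurate* if $\mathbb E\,\mathcal E(P_D,\bar\rho)\le\varepsilon$ for all $\rho_1,\dots,\rho_T$.

We use two elementary facts. First, replacing $\rho$ by $\rho'$ changes (1) by at most $\|L_\rho-L_{\rho'}\|$. Second, suppose that $\pi:\mathcal X\to\mathcal X$ is measurable and $\|K_x-K_{\pi(x)}\|\le\eta$ for all $x$. Then the empirical distribution $\hat\rho$ of the points $\pi(x_{ti})$ satisfies
$$\mathbb E\|L_{\hat\rho}-L_{\bar\rho}\|\le2\eta+N^{-1/2},\tag{2}$$
by a variance calculation in the HS norm. By compactness, for every $\eta>0$ there is such a $\pi$ with finite range. We call it an *$\eta$-rounding*.

In particular, the top $d$ eigenfunctions of the pooled sample have expected error at most $1/d+N^{-1/2}$.

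### B. Eigenfunction Sketch

Set $\ell=\lceil4/\varepsilon\rceil$ and $B=\lfloor d/(2\ell)\rfloor$, and assume $B\ge1$. Partition the index array $[T]\times[n]$ into at most $B$ blocks $\mathcal T_b\times\mathcal N_b$ as follows.

- If $T\ge B$, split the tasks into $B$ nearly equal groups and take $\mathcal N_b=[n]$.
- If $T<B$, split the examples of each task into $\min\{n,\lfloor B/T\rfloor\}$ nearly equal groups.

The weights $w_b=|\mathcal T_b||\mathcal N_b|/N$ sum to one, and
$$w_b\le\frac4{\min\{B,N\}},\qquad|\mathcal T_b|\le\frac{2T}{\min\{T,B\}}.\tag{3}$$

Fix a block, and number the elements of $\mathcal N_b$ from $1$ to $m$. For each $i\le m$, take the $i$th example of every task in the block and form
$$\hat L_{bi}=\frac1{|\mathcal T_b|}\sum_{t\in\mathcal T_b}K_{x_{ti}}\otimes K_{x_{ti}}.$$
Let $F_{bi}:\mathbb R^\ell\to\mathcal H$ have columns $\sqrt{\lambda_j}\phi_j$, where $(\lambda_j,\phi_j)$ are the top $\ell$ eigenpairs of $\hat L_{bi}$. Signs and ties are resolved by any fixed measurable convention. For fixed $b$, the operators $F_{bi}$ are independent and identically distributed, even when the tasks have different marginals.

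With $m'=2\lfloor m/2\rfloor$, define
$$M_b=\frac1m\sum_{i=1}^mF_{bi},\qquad V_b=\frac1{\sqrt{m'}}\sum_{i=1}^{m'}(-1)^iF_{bi},\tag{4}$$
where $V_b=0$ if $m=1$. Inconsistent signs may cause cancellation in $M_b$. The alternating sum $V_b$ recovers the lost second moment. The sketch is the concatenation
$$S_D=\sqrt{2/\varepsilon}\,\big[\sqrt{w_b}M_b,\ \sqrt{w_b}V_b\big]_b,\tag{5}$$
padded with zeros to $d$ columns.

### C. Orthonormalization

Normalizing $S_D$ directly would be unstable when it is nearly singular. We therefore first add a data-independent isometry $J:\mathbb R^d\to\mathcal H$ with $\|J^*S_D\|\le1/2$ for every $D$. Lemma 1 shows that $J$ exists when $\dim\mathcal H=\infty$. The output is
$$\Phi_D=A_D(A_D^*A_D)^{-1/2},\qquad A_D=J+S_D.\tag{6}$$

> **Algorithm 1** Stable Eigenfunction Dictionary
>
> **Input:** Training set $D$, size $d$, accuracy $\varepsilon$.
> **Output:** Orthonormal dictionary $\Phi_D$.
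>
> 1. Form the blocks and compute all $F_{bi}$ from their Gram matrices.
> 2. Compute $M_b$ and $V_b$ by (4), and $S_D$ by (5).
> 3. Return $\Phi_D$ from (6).

## IV. Theoretical Analysis

We use two notions of stability. The first applies the definition of [1], [3] to every fixed unit combination of dictionary elements. The second ignores the choice of basis.

*Definition 1 (Stability):* A rule is *$\alpha$-argument stable* if $\|\Phi_D-\Phi_{D'}\|\le\alpha$ whenever $D$ and $D'$ differ in one example. It is *$\alpha$-span stable* if $\|P_D-P_{D'}\|\le\alpha$ for all such pairs. We write $\alpha^*(n,T,d,\varepsilon)$ for the infimum of $\alpha$ over $\varepsilon$-accurate, $\alpha$-span stable rules of size $d$.

For orthonormal rules, argument stability implies span stability with the same $\alpha$. Indeed, $\|P-P'\|=\max\{\|(I-P')P\|,\|(I-P)P'\|\}$, and $\|(I-P')P\|=\|(I-P')(\Phi-\Phi')\|$. Theorems 1 and 2 establish the stronger property. Theorems 3 and 4 apply under either one.

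### A. Upper Bounds

*Theorem 1:* Suppose that $\dim\mathcal H=\infty$, $d\ge C\varepsilon^{-3}$, and $nT\ge C\varepsilon^{-2}$. Then Algorithm 1 is orthonormal, $\varepsilon$-accurate, and $\alpha$-argument stable with
$$\alpha\le\frac{C}{\sqrt{\varepsilon n\min\{T,\varepsilon d\}}}.$$

The proof begins with the orthonormalization step.

*Lemma 1:* Let $\dim\mathcal H=\infty$, and let $S_D:\mathbb R^d\to\mathcal H$ be any sketch whose columns lie in a compact set independent of $D$. Then the isometry $J$ exists, the rule (6) is orthonormal, and
$$\|\Phi_D-\Phi_{D'}\|\le3\|S_D-S_{D'}\|.$$
Moreover, $\|S_D^*g\|\le\|g\|$ whenever $P_Dg=0$.

*Proof:* Inner products with an orthonormal sequence tend to zero uniformly on compact sets. Thus $d$ sufficiently late members of such a sequence can serve as the columns of $J$. Since $J^*A_D=I+J^*S_D$, we have $\|A_Du\|\ge\|u\|/2$, so (6) is well defined and orthonormal. If $P_Dg=0$, then $S_D^*g=-J^*g$, which gives the last claim.

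The remaining estimate is a standard polar factor bound [18], whose proof we include. Write the polar decompositions $A_D=UH$ and $A_{D'}=U'H'$, where $H,H'\succeq I/2$. Put $\Delta=A_D-A_{D'}$ and $Z=I-U^*U'$. Then $HZ+ZH'=U^*\Delta-\Delta^*U'$, so
$$Z=\int_0^\infty e^{-\tau H}(U^*\Delta-\Delta^*U')e^{-\tau H'}d\tau,\qquad\|Z\|\le2\|\Delta\|.$$
Also,
$$U-U'=UZ+(I-UU^*)\Delta H'^{-1}.$$
The two terms have orthogonal ranges and norms at most $2\|\Delta\|$. Hence $\|U-U'\|\le2\sqrt2\|\Delta\|$. ∎

*Proof of Theorem 1:* Each nonzero column of $F_{bi}$ equals $|\mathcal T_b|^{-1/2}\sum_tu_tK_{x_{ti}}$ for a unit vector $u$. It therefore lies in the closed absolutely convex hull of $\{K_x:x\in\mathcal X\}$, which is compact. The columns of $S_D$ lie in a fixed multiple of this set, so Lemma 1 applies. Since $\operatorname{tr}\hat L_{bi}\le1$,
$$\|F_{bi}\|_{\rm HS}\le1,\qquad F_{bi}F_{bi}^*\succeq\hat L_{bi}-I/\ell.\tag{7}$$
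The assumption on $d$ also gives $B\ge\varepsilon d/20$.

Replacing one example changes only one $F_{bi}$, by at most $2$ in norm. Thus $M_b$ changes by at most $2/m$. When $m\ge2$, $V_b$ changes by at most $2/\sqrt{m'}\le\sqrt{6/m}$. By (3),
$$\|S_D-S_{D'}\|^2\le\frac{20w_b}{\varepsilon m}\le\frac{40}{\varepsilon n\min\{T,B\}}.$$
Lemma 1 now gives the stability bound.

For accuracy, fix a block. Put $\bar F=\mathbb EF_{b1}$ and $\Gamma=\mathbb EF_{b1}F_{b1}^*-\bar F\bar F^*\succeq0$. Then $\mathbb EM_bM_b^*=\bar F\bar F^*+\Gamma/m$, and $\mathbb EV_bV_b^*=\Gamma$ when $m\ge2$. For every $m\ge1$, the operator $W_b=M_bM_b^*+V_bV_b^*$ therefore satisfies $\mathbb EW_b\succeq\mathbb EF_{b1}F_{b1}^*$. By (7),
$$W:=\sum_bw_bW_b=\frac\varepsilon2S_DS_D^*\quad\text{satisfies}\quad\mathbb EW\succeq L_{\bar\rho}-I/\ell.$$

Pairing consecutive terms expresses $V_b$ as a sum of $m'/2$ independent centered operators, each of squared HS norm at most $4/m'$. Expanding the fourth power gives $\mathbb E\|V_b\|_{\rm HS}^4\le3\cdot2^2=12$. Also, $\mathbb E\|V_b\|_{\rm HS}^2\le\operatorname{tr}\Gamma\le1$. Hence
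$$\mathbb E\|W_b\|_{\rm HS}^2\le\mathbb E(1+\|V_b\|_{\rm HS}^2)^2\le16.$$
The blocks are independent, so
$$\mathbb E\|W-\mathbb EW\|\le4\Big(\sum_bw_b^2\Big)^{1/2}\le\frac8{\sqrt{\min\{B,N\}}}\le\frac\varepsilon4.$$
If $\|g\|\le1$ and $P_Dg=0$, Lemma 1 gives $\langle g,Wg\rangle\le\varepsilon/2$. Consequently,
$$\mathcal E(P_D,\bar\rho)\le\varepsilon/2+1/\ell+\|W-\mathbb EW\|,$$
and the right side has expectation at most $\varepsilon$. ∎

A large enough dictionary permits a faster rate. Let $\zeta$ be the centered Gaussian process with covariance $K$. Define $\omega(K)=\sup_{\mathcal F}\mathbb E\max_{x\in\mathcal F}|\zeta(x)|$, where $\mathcal F$ ranges over the finite subsets of $\mathcal X$.

*Theorem 2:* Suppose that $\dim\mathcal H=\infty$, $d\ge C\omega(K)^2/\varepsilon$, and $nT\ge16\varepsilon^{-2}$. Then some orthonormal $\varepsilon$-accurate rule of size $d$ is $C/(\varepsilon nT)$-argument stable.

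*Proof:* Take an $\varepsilon/8$-rounding with range $\mathcal F$, and let $\mathcal A$ be the absolutely convex hull of $\{K_x:x\in\mathcal F\}$. We use the matrix deviation inequality [19]. For a bounded subset $\mathcal A$ of a Euclidean space and a matrix $G$ with $d$ rows and independent $\mathcal N(0,1/d)$ entries, it states that
$$\mathbb E\sup_{h\in\mathcal A}\big|\|Gh\|-\|h\|\big|\le\frac{C'}{\sqrt d}\,\mathbb E\sup_{h\in\mathcal A}|\langle z,h\rangle|,$$
where $z$ is standard Gaussian and $C'$ is absolute. Here the last expectation is at most $\omega(K)$. We can therefore fix, independently of the marginals, a linear map $G:\operatorname{span}\mathcal A\to\mathbb R^d$ whose deviation on $\mathcal A$ is at most $\delta=\sqrt\varepsilon/2$.

Apply Lemma 1 to $S_D=(8/\varepsilon)L_{\hat\rho}G^*$, with $\hat\rho$ as in (2). Since $\|GK_x\|\le3/2$ on $\mathcal F$, one replacement changes $S_D$ by at most $24/(\varepsilon N)$.

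Let $\|g\|\le1$ and $P_Dg=0$, and put $a=\langle g,L_{\hat\rho}g\rangle^{1/2}$. Since $\int|g|\,d\hat\rho\le a$, we have $L_{\hat\rho}g\in a\mathcal A$. Hence
$$a^2\le\|L_{\hat\rho}g\|\le\|GL_{\hat\rho}g\|+a\delta\le\varepsilon/8+(a^2+\delta^2)/2.$$
Thus $a^2\le\varepsilon/2$, and (2) completes the proof. ∎

### B. Lower Bound

The lower bound uses pairs of inputs that can exchange places while staying apart.

*Definition 2 (Separated Pairs):* The kernel has *$(k,q,\kappa)$-pairs*, where $\kappa>0$, if there are continuous maps $x_1,\dots,x_k:\mathbb S^{q-1}\to\mathcal X$ such that the functions
$$h_j(v)=\tfrac12\big(K_{x_j(v)}-K_{x_j(-v)}\big)$$
satisfy $\|\sum_jc_jh_j(v_j)\|^2\ge\kappa\sum_jc_j^2$ for all $v_1,\dots,v_k\in\mathbb S^{q-1}$ and $c\in\mathbb R^k$.

For example, let $K$ be strictly positive definite on a set $\mathcal X\subset\mathbb R^p$ with nonempty interior. Taking $k$ disjoint spheres and using compactness gives $(k,p,\kappa)$-pairs for every $k$, with some $\kappa>0$ depending on $K$ and $k$.

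In what follows, $R_D=P_D$ if the rule is assumed span stable, and $R_D=\Phi_D^*$ if it is assumed argument stable.

*Theorem 3:* Suppose that $K$ has $(k,q,\kappa)$-pairs and $d<kq$. For every rule of size $d$ that is $\alpha$-stable in either sense, and every $\eta>0$, there are finitely supported marginals $\rho_1,\dots,\rho_T$ and a unit vector $f\in\mathcal H$ such that
$$L_{\bar\rho}\succeq\frac\kappa k\,f\otimes f-\eta I,\qquad\mathbb E\|R_Df\|^2\le2n\min\{T,4d+2\}\,\alpha^2.\tag{8}$$
Consequently, for all $n$, $T$, and $\varepsilon\le\kappa/(2k)$,
$$\alpha^*(n,T,d,\varepsilon)\ge\frac1{2\sqrt{n\min\{T,4d+2\}}}.\tag{9}$$
If all tasks are required to have the same marginal, both statements hold with $T$ in place of the minimum.

The proof needs three lemmas. Let $\mathcal M_r$ be the set of tuples $\mu=(\mu_1,\dots,\mu_T)$ of task distributions in which at most $r$ entries are not point masses. Give it the metric $\sum_t\operatorname{TV}(\mu_t,\mu_t')$. Set
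$$\bar R(\mu)=\mathbb E_\mu R_D,\qquad s=\tfrac12n\min\{T,r\}\,\alpha^2.$$
The expectation exists because any two training sets are joined by $N$ replacements, so $R_D$ is bounded. Coupling the examples one by one gives
$$\|\bar R(\mu)-\bar R(\mu')\|\le n\alpha\sum_t\operatorname{TV}(\mu_t,\mu_t').\tag{10}$$

The Efron–Stein inequality states that $\operatorname{Var}Y\le\frac12\sum_i\mathbb E(Y-Y^{(i)})^2$, where $Y^{(i)}$ is obtained by resampling the $i$th independent input of $Y$. Resampling from a point mass changes nothing. Applying the inequality to each coordinate of $R_Df$ and summing gives
$$\mathbb E_\mu\|R_Df\|^2-\|\bar R(\mu)f\|^2\le s\qquad(\mu\in\mathcal M_r,\ \|f\|=1).\tag{11}$$

*Lemma 2 (Averaging):* Let the rule be $\alpha$-span stable, with $r\ge1$ and $s<1/4$.

1. For $\mu\in\mathcal M_r$, the spectrum of $\bar P(\mu)=\mathbb E_\mu P_D$ lies in $[0,2s]\cup[1-2s,1]$.
2. The spectral projector $\Pi(\mu)$ of the upper interval is Lipschitz on $\mathcal M_r$.
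3. If $X$ is a compact metric space and $\mu:X\to\mathcal M_{r-1}$ is continuous, the ranges of $\Pi(\mu(v))$ form a trivial vector bundle over $X$ of rank at most $d$.

*Proof:* Since $P_D^2=P_D$, inequality (11) reads $\bar P-\bar P^2\preceq sI$. Together with $0\preceq\bar P\preceq I$, this proves the first claim.

The two intervals are separated by $1-4s$. The Davis–Kahan theorem [20] therefore gives
$$\|\Pi(\mu)-\Pi(\mu')\|\le\frac{\|\bar P(\mu)-\bar P(\mu')\|}{1-4s}.$$
The second claim follows from (10).

For the third claim, fix an example $z_0$. For $t=1,\dots,T$ in turn, move $\mu_t(v)$ linearly to $\delta_{z_0}$. Only one task is in transit at a time, so this homotopy stays in $\mathcal M_r$. At its end, the training set is a fixed $D_0$ and $\Pi=P_{D_0}$, which has rank at most $d$. Rank is constant along norm-continuous paths of projectors, so the ranges of $\Pi$ form a vector bundle over $X\times[0,1]$. Its restrictions to the two ends are isomorphic, and the final one is trivial. ∎

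*Lemma 3 (A Missed Function):* Let $X=(\mathbb{RP}^{q-1})^k$, $d<kq$, and $r\ge1$. Let $h_j:\mathbb S^{q-1}\to\mathcal H$ be continuous odd maps such that
$$\xi_v=\operatorname{span}\{h_1(v_1),\dots,h_k(v_k)\}$$
always has dimension $k$. Let $\mu:X\to\mathcal M_{r-1}$ be continuous. For any rule of size $d$ that is $\alpha$-stable in either sense, there are $v\in X$ and a unit vector $f\in\xi_v$ with
$$\mathbb E_{\mu(v)}\|R_Df\|^2\le4s.$$

*Proof:* By oddness, $\xi$ is isomorphic to the sum of the tautological line bundles of the $k$ factors. We use the standard properties of Stiefel–Whitney classes [21]. The cohomology ring is
$$H^*(X;\mathbb F_2)=\mathbb F_2[a_1,\dots,a_k]/(a_1^q,\dots,a_k^q),$$
and the total class of $\xi$ is $\prod_j(1+a_j)$.

Suppose that $\xi$ embeds in a trivial bundle of rank $d'\le d$. Its complement has rank $d'-k$ and total class $\prod_j(1+a_j)^{-1}$. The component of this class in degree $k(q-1)$ is $\prod_ja_j^{q-1}\ne0$. Classes vanish above the rank, so $d'\ge kq$, a contradiction. Every bundle map from $\xi$ to such a trivial bundle therefore annihilates a unit vector in some fiber.

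For an argument stable rule, apply this to $f\mapsto\bar R(\mu(v))f\in\mathbb R^d$, which is continuous by (10). Then (11) gives the bound $s$.

For a span stable rule, the claim is immediate if $s\ge1/4$. Otherwise, Lemma 2 lets us apply it to $f\mapsto\Pi(\mu(v))f$. The resulting $f$ lies in the spectral subspace of $[0,2s]$, so $\mathbb E\|P_Df\|^2=\langle f,\bar Pf\rangle\le2s$. ∎

The last lemma realizes a prescribed pooled marginal while leaving randomness in only a few tasks. It is responsible for the minimum in (9).

*Lemma 4 (Slicing):* For a finite set $\mathcal F\subset\mathcal X$, there is a Lipschitz map $\rho\mapsto(\rho_1,\dots,\rho_T)$ on its probability measures such that $T^{-1}\sum_t\rho_t=\rho$. If $\rho$ has at most $r$ atoms, its image lies in $\mathcal M_{r-1}$.

*Proof:* Order $\mathcal F$, and divide $[0,1]$ into consecutive intervals $I_x$ of lengths $\rho(\{x\})$. Set
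$$\rho_t(\{x\})=T\,\big|I_x\cap[(t-1)/T,\,t/T]\big|.$$
These measures average to $\rho$, and the endpoints of the $I_x$ are Lipschitz in $\rho$. The measure $\rho_t$ is a point mass unless an endpoint lies in the interior of its slice. At most $r-1$ distinct endpoints lie in $(0,1)$. ∎

*Proof of Theorem 3:* Discarding maps and restricting to smaller spheres preserve Definition 2. We may therefore replace $k$ by $\min\{k,d+1\}$, and then $q$ by $\lfloor d/k\rfloor+1$. This can only increase $\kappa/k$, and it ensures $d<kq\le2d+1$.

For $u\in\mathbb{RP}^{q-1}$, the measure $\nu_{j,u}=\frac12(\delta_{x_j(u)}+\delta_{x_j(-u)})$ is well defined. Its operator is continuous in $u$ and satisfies $L_{\nu_{j,u}}\succeq h_j(u)\otimes h_j(u)$.

Triangulate $\mathbb{RP}^{q-1}$, and let $\chi_u$ be the barycentric coordinate of the vertex $u$. For $v\in X=(\mathbb{RP}^{q-1})^k$, put
$$\rho(v)=\frac1k\sum_{j=1}^k\sum_u\chi_u(v_j)\,\nu_{j,u}.$$
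These measures are supported on one finite set and are continuous in total variation. Each has at most $2kq\le4d+2$ atoms. For a fine enough triangulation,
$$L_{\rho(v)}\succeq\frac1k\sum_jh_j(v_j)\otimes h_j(v_j)-\eta I\succeq\frac\kappa kQ_v-\eta I,$$
where $Q_v$ projects onto $\xi_v$. The second inequality holds because the nonzero eigenvalues of $\sum_jh_j\otimes h_j$ are those of the Gram matrix of the $h_j$.

Let $\mu(v)$ be the slicing of $\rho(v)$ from Lemma 4. Lemma 3 with $r=4d+2$ gives (8). For equal marginals, use $\mu(v)=(\rho(v),\dots,\rho(v))$ and $r=T+1$ instead.

Finally, for a span stable rule, (1) and (8) give
$$\mathbb E\,\mathcal E(P_D,\bar\rho)\ge\frac\kappa k\,\mathbb E\|(I-P_D)f\|^2-\eta\ge\frac\kappa k\big(1-2n\min\{T,4d+2\}\alpha^2\big)-\eta.$$
For an $\varepsilon$-accurate rule, the left side is at most $\kappa/(2k)$. Letting $\eta\to0$ proves (9). ∎

Theorem 3 also limits prediction with bounded coefficients, which is the setting of [1]. Take an argument stable rule and the equal marginals above, and give every task the noiseless target $f$. For any coefficient vector $u$ with $\|u\|\le\Lambda$, possibly depending on the data and on $f$, (8) gives
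$$\mathbb E\int(f-\Phi_Du)^2d\bar\rho\ge\frac\kappa k\big(1-2\Lambda\alpha\sqrt{2nT}\big)-\eta\big(1+\Lambda\sup_D\|\Phi_D\|\big)^2.$$
Since $\eta$ is arbitrary, stability $o(1/\sqrt{nT})$ with fixed $\Lambda$ forces a nonvanishing worst-case prediction error, even for identical tasks.

### C. Rules That Use Labels

One might use the labels and ask the dictionary to capture only the regression functions. The barrier $1/\sqrt{nT}$ remains, even when these functions span a single line.

*Theorem 4:* Let $T>d$. Fix any marginal $\rho$ and any $(d+1)$-dimensional subspace $U\subset\mathcal H$. Consider a rule of size $d$ on labeled examples that is $\alpha$-stable in either sense. There are a unit vector $f\in U$ and numbers $a_t\in[-1,1]$, all but at most $d$ of them equal to $\pm1$, with the following property. If task $t$ has marginal $\rho$ and labels $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=a_tf(x)$, then
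$$\mathbb E\|R_Df\|^2\le2nT\alpha^2.$$

*Proof:* Choose $u_1,\dots,u_T\in U$ so that every $d+1$ of them are independent. By compactness, there is $\tau>0$ such that each unit $f\in U$ satisfies $|\langle u_t,f\rangle|<\tau$ for at most $d$ indices. Let $a_t(f)$ be $\langle u_t,f\rangle/\tau$ clipped to $[-1,1]$.

The function $a_t(f)f$ is bounded by one, continuous in $f$ in the supremum norm, and unchanged under $f\mapsto-f$. The task distributions are thus continuous in total variation on the projective space $\mathbb{RP}^d$ of $U$. Lemmas 2 and 3 do not depend on the space of examples. Apply Lemma 3 with $k=1$, $q=d+1$, $h_1(f)=f$, and $r=T+1$. ∎

For $d=1$, argument stability is exactly the notion of [1, Definition 1]. A single learned function with stability $o(1/\sqrt{nT})$ therefore has vanishing inner product with the common direction on some such family of tasks.

### D. Absence of Intermediate Rates

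Averaging also turns a moderately stable rule into a very stable one. This requires no separated pairs.

*Theorem 5:* For every kernel $K$ and $\eta\in(0,1)$, there is $c=c(K,\eta)>0$ with the following property. Suppose that, for one pair $(n_0,T_0)$, some $\varepsilon$-accurate rule of size $d$ is $c/\sqrt{n_0}$-span stable. Then, for all $n,T$ with $nT\ge16\eta^{-2}$, some rule of size $d$ has expected error at most $\varepsilon+\eta$ for all marginals and span stability $O(1/(nT))$. The implied constant does not depend on $n$ or $T$.

*Proof:* Take an $\eta/8$-rounding with range $\mathcal F$, and put $r=|\mathcal F|$. For the given rule, $s\le rc^2/2$. Choose $c$ so that $s<1/4$ and $(1-2s)^{-2}\le1+\eta/2$.

For a measure $\rho$ on $\mathcal F$, let $\bar P_\rho$ and $\Pi_\rho$ be the operators of Lemma 2 at its slicing into $T_0$ tasks. Then $\Pi_\rho$ is Lipschitz in $\rho$ and has rank at most $d$. Jensen's inequality gives $\|L_\rho^{1/2}(I-\bar P_\rho)\|^2\le\varepsilon$. On the kernel of $\Pi_\rho$, the operator $I-\bar P_\rho$ has an inverse of norm at most $(1-2s)^{-1}$. Hence
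$$\mathcal E(\Pi_\rho,\rho)\le\varepsilon(1-2s)^{-2}\le\varepsilon+\eta/2.$$

For any $n,T$, output a basis of the range of $\Pi_{\hat\rho}$, padded with zeros. One replacement moves $\hat\rho$ by at most $1/(nT)$ in total variation, which proves stability. Accuracy follows from (2). ∎

Fix $K$ and $d$. Let $\varepsilon_d$ be the infimum of the levels $\varepsilon$ at which $\alpha^*=O(1/(nT))$ as $nT\to\infty$. The level $1$ always qualifies. For $\varepsilon<\varepsilon_d$, apply Theorem 5 with $\eta=(\varepsilon_d-\varepsilon)/2$. We obtain the dichotomy
$$\begin{aligned}\varepsilon>\varepsilon_d&\quad\Longrightarrow\quad\alpha^*=O(1/(nT)),\\ \varepsilon<\varepsilon_d&\quad\Longrightarrow\quad\alpha^*\ge c(K,d,\varepsilon)/\sqrt n\quad\text{for all }n,T.\end{aligned}\tag{12}$$

## V. The Gaussian Kernel

In this section, $K(x,x')=e^{-\|x-x'\|^2}$ on the unit ball of $\mathbb R^p$.

### A. Matching Bounds

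*Theorem 6:* Let $0<\varepsilon\le1/8$, $p\ge1/\varepsilon$, and $nT\ge C\varepsilon^{-2}$.

1. If $d<p/(32\varepsilon)$, then $\alpha^*\ge1\big/\big(5\sqrt{n\min\{T,d\}}\big)$.
2. If $d\ge C\varepsilon^{-3}$, then $\alpha^*\le C\big/\big(\varepsilon\sqrt{n\min\{T,d\}}\big)$.
3. If $d\ge Cp/\varepsilon$, then $\alpha^*\le C/(\varepsilon nT)$.

Both upper bounds are attained in argument stability by orthonormal rules, and they hold for all $p\ge1$ and $\varepsilon\le1$.

*Proof:* Put $k=\lfloor1/(8\varepsilon)\rfloor\le\lfloor p/2\rfloor$ and $q=\lceil p/2\rceil$. In $\mathbb R^{\lfloor p/2\rfloor}\times\mathbb R^q$, define $x_j(v)=(e_j,v)/\sqrt2$. Then
$$K(x_j(v),x_l(v'))=\big(e^{-1}+(1-e^{-1})\delta_{jl}\big)\,e^{-\|v-v'\|^2/2}.$$
Let $\Sigma$ be the Gram matrix of the half-differences at $\pm v_j$ for the kernel $e^{-\|v-v'\|^2/2}$. It is positive semidefinite, with diagonal entries $(1-e^{-2})/2$. The Gram matrix of the $h_j(v_j)$ is therefore
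$$e^{-1}\Sigma+\tfrac12(1-e^{-1})(1-e^{-2})I\succeq I/4.$$
Thus $K$ has $(k,q,1/4)$-pairs. Since $kq\ge p/(32\varepsilon)$, $\varepsilon\le1/(8k)$, and $4d+2\le6d$, Theorem 3 proves the first claim.

The second claim follows from Theorem 1. For the third, note that $\|K_x-K_{x'}\|^2\le2\|x-x'\|^2$. The Sudakov–Fernique comparison with the process $\sqrt2\langle z,x\rangle$ gives $\mathbb E\max_{\mathcal F}\zeta\le\sqrt{2p}$ for every finite $\mathcal F$. Hence $\omega(K)\le1+2\sqrt{2p}$, and Theorem 2 applies. ∎

In particular, the critical accuracy in (12) is of order $p/d$ for $p\le d<p^2/32$.

The order $1/(nT)$ cannot be improved unless learning is unnecessary. Indeed, if $nT\alpha\le\sqrt\varepsilon$, then every $P_D$ lies within $\sqrt\varepsilon$ of one fixed projector. By (1), that projector is already $4\varepsilon$-accurate.

### B. Effect of Randomization

The lower bound applies to each fixed seed of a randomized algorithm, but the hard marginals may depend on the seed. This distinction changes the rate.

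*Proposition 1:* Let $d\ge C\varepsilon^{-4}$ and $nT\ge16\varepsilon^{-2}$. For every $p$, there is a randomized orthonormal rule of size $d$ that is $C/(\varepsilon nT)$-argument stable for every seed. For all fixed marginals, its error averaged over the data and the seed is at most $\varepsilon$.

*Proof:* Take independent random Fourier features $\psi_1,\dots,\psi_d$ [22]. They satisfy $|\psi_j|\le\sqrt2$ and $\mathbb E\psi_j(x)\psi_j(x')=K(x,x')$. Put $m_j=N^{-1}\sum_{t,i}\psi_j(x_{ti})K_{x_{ti}}$, and apply Lemma 1 to
$$S_D=\frac2{\varepsilon\sqrt d}\,[m_1,\dots,m_d].$$
One replacement changes $S_D$ by at most $4\sqrt2/(\varepsilon N)$.

Let $\hat L$ be the pooled empirical operator. Given $D$, the operator $W=d^{-1}\sum_jm_j\otimes m_j$ has mean $\hat L^2$, and $\mathbb E\|W-\hat L^2\|_{\rm HS}\le2/\sqrt d$. If $\|g\|\le1$ and $P_Dg=0$, then $\langle g,Wg\rangle\le\varepsilon^2/4$, so
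$$\langle g,\hat Lg\rangle\le\|\hat Lg\|\le\varepsilon/2+\|W-\hat L^2\|^{1/2}.$$
By (2), the expected error is at most $\varepsilon/2+\sqrt2\,d^{-1/4}+N^{-1/2}\le\varepsilon$. ∎

## VI. Conclusion

For the Gaussian kernel at fixed accuracy, we have determined the optimal stability of a deterministic shared dictionary. It is of order $1/\sqrt{n\min\{T,d\}}$ from a dimension-free size up to a size of order $p/\varepsilon$, and $O(1/(nT))$ beyond a constant multiple of that size. The analysis of EMTL therefore cannot be brought to $1/(nT)$ by deterministically stabilizing a small dictionary that remains accurate for all marginals. A larger dictionary or a random seed supplies the required dictionary stability.

These results concern the dictionary, and they are not lower bounds on the generalization gap. The two bounds in the slow regime differ by a factor of order $1/\varepsilon$, and Algorithm 1 requires $d\ge C\varepsilon^{-3}$. The sharp dependence on $\varepsilon$ remains open.
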